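# A Short Convergence Proof for the Simplicial Cover Technique in Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horst, Thoai, and de Vries combined safeguarded simplicial covers, bisection and supporting hyperplane cuts into an algorithm for minimizing a concave function over a compact convex set with a Slater point. A short, self-contained proof of their convergence theorem is given under the original hypotheses. The geometry of the cover is read off from one formula for barycentric coordinates. The convergence theory of outer approximation is replaced by an inequality for the single cut made when a simplex is created. The proof also shows that all older cuts may be dropped, and it bounds the number of iterations for a positive tolerance.

**Key words.** Concave minimization, simplicial covers, branch and bound, outer approximation, barycentric coordinates

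## 1. Introduction and Brief Survey of Existing Proofs

This article concerns the problem

(P)  minimize $f(x)$, subject to $x\in D:=\{x\in A: g(x)\le 0\}$.

Here $A\subset\mathbb R^n$ is open and convex, $f:A\to\mathbb R$ is concave, $g:A\to\mathbb R$ is convex, $D$ is compact, and $g(p)<0$ for some point $p$. Write $m=\min f(D)$. The set $A$ must contain the initial simplex and the extension points used below, since the algorithm evaluates $f$ there.

Simplicial branch and bound for (P) goes back to Horst (1976). Benson and Horst (1991) combined it with the supporting hyperplane cuts of Veinott (1967), so that the lower bounds come from linear programs. Horst, Thoai, and de Vries (1992a), cited below as HTV, added a new refinement: a simplex is covered by an inner simplex, which can be discarded, and by possibly overlapping simplices at its corners. Their main result, Theorem 3.1, says that in an infinite run with zero tolerance both bounds converge to $m$, and all limit points of the incumbents and of the selected linear programming solutions are optimal.

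The proof in HTV draws on three bodies of material. The first is the geometry of the cover, which rests on a separation lemma and an edge estimate whose proofs, described there as involved, are deferred to a companion article (Horst, Thoai, and de Vries, 1992b). The second is the exhaustiveness of bisection (Kearfott, 1978; Thoai and Tuy, 1980). The third is the convergence theory of outer approximation (see Horst and Tuy, 1990). These are joined by extracting a nested sequence of simplices, and a further subsequence argument treats the upper bounds.

I know of no later proof of this theorem. The simplified convergence proof of Kuno and Buckland (2012), for example, concerns a different rule, $\omega$-subdivision over a polytope. I have not seen the text of the companion article, so I claim no priority for the individual formulas of Section 2.

The present proof rests on two observations.

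1. The barycentric coordinates of the inner simplex can be written down explicitly. The covering property and the contraction of the corners then follow by inspection.
2. If a simplex is selected, it meets the cut made when its parent was refined. This alone forces the feasible point found in that iteration to lie within a constant times the parent's diameter of the whole simplex.

The second observation controls both bounds and the infeasibility at once. No nested subsequence, monotonicity of convex envelopes or convergence theorem for cutting planes is needed.

Two ingredients are classical, and are proved here for completeness. Lemma 3.1 is the bisection bound of Kearfott (1978), with cover steps allowed. Lemma 3.2 is an inscribed-ball estimate of a familiar kind. It reflects the fact that a supporting hyperplane cut is a gradient cut for the gauge of $D$ (cf. Serrano, Schwarz, and Gleixner, 2019). From convex analysis we use only that a finite convex function on an open convex set is Lipschitz on compact subsets and has a subgradient at every point (Rockafellar, 1970, Theorems 10.4 and 23.4).

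Section 2 treats the cover, and Section 3 states the algorithm and proves the theorem. Section 4 gives an iteration bound and an example.

## 2. The Simplicial Cover in Barycentric Coordinates

Let $M=\operatorname{conv}\{v^0,\dots,v^n\}$ be an $n$-simplex. Its barycentric coordinates $b_0,\dots,b_n$ are affine functions on $\mathbb R^n$, and its diameter $\delta(M)$ is the length of a longest edge. Fix a *centre* $x^0\in\operatorname{int}M$ and numbers $t_0,\dots,t_n>0$. Put $\lambda_j=b_j(x^0)>0$, and define the *extension points*

$$s^j=x^0-t_j(v^j-x^0)\qquad(j=0,\dots,n).$$

In the notation of HTV, $t_j=\mu_j-1$.

LEMMA 2.1. *The set $\bar M=\operatorname{conv}\{s^0,\dots,s^n\}$ is an $n$-simplex with barycentric coordinates*

$$h_j(x)=\frac{\lambda_jc(x)-b_j(x)}{t_j},\quad\text{where}\quad c(x)=\frac1W\Big(1+\sum_{i=0}^n\frac{b_i(x)}{t_i}\Big),\quad W=\sum_{i=0}^n\frac{\lambda_i}{t_i}. \tag{1}$$

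*Proof.* The choice of $c$ gives $\sum_jh_j(x)=1$. Moreover,

$$\sum_jh_j(x)(s^j-x^0)=\sum_jb_j(x)(v^j-x^0)-c(x)\sum_j\lambda_j(v^j-x^0)=x-x^0.$$

Thus every $x\in\mathbb R^n$ is the affine combination of the $n+1$ points $s^j$ with coefficients $h_j(x)$. □

Note that $h_j(x^0)=\lambda_j/(t_jW)>0$. Hence $h_j$ is, up to a positive factor, the function denoted by $h_j$ in HTV, and the following definition agrees with theirs.

DEFINITION 2.1. For each $i$ with $h_i(v^i)<0$, the set

$$M_i=\{x\in\mathbb R^n: b_j(x)\ge0\ (j\ne i),\ h_i(x)\le0\}$$

is called a *corner* of $M$. The *cover* of $M$ consists of the corners and the *inner simplex* $\bar M$.

THEOREM 2.1. *Each corner is an $n$-simplex contained in $M$, and each point of $M\setminus\bar M$ lies in a corner. No member of the cover is contained in the union of the others.*

*Proof.* On $M$ we have $c\ge1/W>0$. Therefore (1) gives

$$h_i(v^j)=\lambda_ic(v^j)/t_i>0\qquad(j\ne i). \tag{2}$$

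If $h_i(v^i)<0$, then $h_i$ vanishes at a point $y^{ij}$ strictly between $v^i$ and $v^j$, for each $j\neq i$. The inequalities $b_j\ge0$ $(j\ne i)$ describe the cone with apex $v^i$ spanned by these $n$ edges. So $M_i$ is the simplex with vertices $v^i$ and $y^{ij}$ $(j\ne i)$, and it lies in $M$.

If $x\in M\setminus\bar M$, then $h_i(x)<0$ for some $i$. Then $h_i$ is negative at some vertex of $M$, which by (2) is $v^i$. Hence $M_i$ is a corner and contains $x$.

Finally, $x^0$ lies only in $\bar M$, and by (2) the vertex $v^i$ of a corner $M_i$ lies only in $M_i$. □

THEOREM 2.2. *Let $0<\varepsilon_0<1/(n+1)$, and suppose that*

$$\lambda_j\ge\varepsilon_0,\qquad t_j\ge\varepsilon_0\qquad(j=0,\dots,n). \tag{3}$$

*Then every corner satisfies $\delta(M_i)\le(1-\varepsilon_0^2)\,\delta(M)$. In particular, repeated passage to corners under (3) is exhaustive: the diameters tend to zero.*

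*Proof.* By (3), $W\le1/\varepsilon_0$. For $x\in M_i$, the inequality $h_i(x)\le0$ gives

$$b_i(x)\ge\lambda_ic(x)\ge\lambda_i/W\ge\varepsilon_0^2.$$

Hence $M_i\subset\{x\in M:b_i(x)\ge\varepsilon_0^2\}=\varepsilon_0^2v^i+(1-\varepsilon_0^2)M$. □

## 3. The Algorithm and Its Convergence

Three standard constructions enter the algorithm.

A *bisection* splits a simplex into two halves, each obtained by replacing one endpoint of a fixed longest edge by the midpoint of that edge.

For an $n$-simplex $M\subset A$, let $\varphi_M$ be the affine function that agrees with $f$ at the vertices. By concavity,

$$\min\{f(v):v\text{ a vertex of }M\}\le\varphi_M(x)\le f(x)\qquad(x\in M). \tag{4}$$

To *bound $M$ over a polytope $P$* is to compute $\beta(M)=\min\{\varphi_M(x):x\in M\cap P\}$ and a minimizer $r(M)$. If $M\cap P$ is empty, then $\beta(M)=\infty$.

Finally, each $r\in A$ gives rise to a *feasible point* $z$ and a *cut* $K\supset D$. If $r\in D$, take $z=r$ and $K=\mathbb R^n$. Otherwise let $z$ be the point of the segment $[p,r]$ with $g(z)=0$, choose $\xi\in\partial g(z)$, and take $K=\{x:\xi^T(x-z)\le0\}$. Here $\xi\ne0$, because $\xi^T(z-p)\ge-g(p)>0$.

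We state the algorithm with every choice that is irrelevant to convergence left free. Iteration $k\ge0$ ends with an incumbent $y^k\in D$, its value $\gamma_k=f(y^k)$, and a list $\mathcal M_k$ of simplices. Put $\beta_k=\min\{\beta(M):M\in\mathcal M_k\}$, with $\min\emptyset=\infty$. If $\beta_k<\infty$, select $\tilde M_k\in\mathcal M_k$ attaining this minimum and put $r^k=r(\tilde M_k)$.

*Iteration 0.*

*0.1.* Fix $0<\varepsilon_0<1/(n+1)$, a tolerance $\varepsilon_1\ge0$, an $n$-simplex $S$ with $D\subset S\subset A$, and a polytope $P_0\supset D$.

*0.2.* Choose $y^0\in D$ and a cover of $S$ with centre $p$ such that $f(s^j)\ge\gamma_0$ for all $j$.

*0.3.* Let $\mathcal M_0$ consist of the corners of this cover, each bounded over $P_0$.

*Iteration $k$ $(k\ge1)$.*

*k.1.* Delete from $\mathcal M_{k-1}$ every $M$ with $\beta(M)\ge\gamma_{k-1}-\varepsilon_1$. Stop if nothing is left.

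*k.2.* Let $z^k$ and $K_k$ be the feasible point and the cut obtained from $r^{k-1}$. Choose a polytope $P_k$ with $D\subset P_k\subset K_k$.

*k.3.* Choose $y^k\in D$ with $\gamma_k\le\min\{\gamma_{k-1},f(z^k)\}$.

*k.4.* Replace $\tilde M_{k-1}$ by its *children*. These are either the halves of a bisection, or the corners of a cover that satisfies (3) and $f(s^j)\ge\gamma_k$ for all $j$.

*k.5.* Bound the children over $P_k$, and call the resulting list $\mathcal M_k$.

Every run of the HTV algorithm is a run of this scheme, as the following comparison shows.

- HTV take $P_k=P_{k-1}\cap K_k$, possibly with further cuts. Their incumbent at the end of iteration $k$ takes $z^k$ into account, and so serves as $y^k$.
- Their extension points are $\gamma$-extensions. By definition these satisfy $f(s^j)\ge\gamma$, where $\gamma\ge\gamma_k$ is the incumbent value at the time.
- For $k\ge1$ they use a cover only after tests that include (3), and they bisect otherwise.
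- It is immaterial whether the inner simplex is put on the list. By (4) its bound is at least $\gamma_k$, so the next deletion step removes it, and it can attain $\beta_k$ only if the algorithm then stops.

Regard the generated simplices as nodes of a forest. The members of $\mathcal M_0$ have *generation* 0, and the children of a simplex of generation $q$ have generation $q+1$. There are at most $(n+1)^{q+1}$ simplices of generation $q$, and each is refined at most once.

Let $L$ be a Lipschitz constant of $f$ on $S$, and let $D$ contain the closed ball of radius $\rho>0$ about $p$. Put

$$\Delta=\delta(S),\qquad C=1+\Delta/\rho,\qquad\kappa=\max\{\sqrt3/2,\ 1-\varepsilon_0^2\}<1.$$

LEMMA 3.1. *A simplex of generation $q$ has diameter at most $\kappa^{\lfloor q/n\rfloor}\Delta$.*

*Proof.* Fix a generated simplex $M$, and call an edge of $M$ or of a descendant *long* if its length exceeds $\kappa\delta(M)$. Since children lie in their parents, it suffices to show that no long edge remains $n$ generations after $M$.

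By Theorem 2.2, a corner descended from $M$ has no long edge. When a longest edge $[a,b]$ is bisected at $w$, each new edge joins $w$ to an old vertex $v$, and

$$\|w-v\|^2=\tfrac12\|a-v\|^2+\tfrac12\|b-v\|^2-\tfrac14\|a-b\|^2\le\tfrac34\|a-b\|^2\le\kappa^2\delta(M)^2.$$

So long edges are never created, and each of them joins two vertices of $M$. If one survived $n$ steps, all these steps would be bisections of long edges, and each would discard a vertex of $M$. Only one vertex of $M$ would remain, a contradiction. □

LEMMA 3.2. *Let $z$ and $K$ be the feasible point and the cut obtained from $r\in S$. Then*

$$\|r-z\|\le\frac\Delta\rho\,\|r-x\|\qquad\text{for all }x\in K.$$

*Proof.* We may assume $r\notin D$, so that $r-z=\tau(z-p)$ with $\tau>0$. The point $p+\rho\xi/\|\xi\|$ lies in $D\subset K$, whence $\xi^T(z-p)\ge\rho\|\xi\|$. For $x\in K$ we obtain

$$\tau\rho\|\xi\|\le\xi^T(r-z)\le\xi^T(r-x)\le\|\xi\|\,\|r-x\|.$$

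Since $\|r-z\|\le\tau\Delta$, the claim follows. □

LEMMA 3.3. *At the end of each iteration $k$ we have $\min\{\beta_k,\gamma_k-\varepsilon_1\}\le m$.*

*Proof.* Suppose that $\gamma_k-\varepsilon_1>m$, and let $x^*$ solve (P). On every inner simplex formed so far, (4) gives $f\ge\gamma_k>m$, so none of them contains $x^*$. By Theorem 2.1, $x^*$ lies in a member of $\mathcal M_0$ and passes to a child whenever a simplex containing it is refined. A simplex $M\ni x^*$ has $\beta(M)\le\varphi_M(x^*)\le m$, so it is not deleted in iterations $1,\dots,k$. Hence some member of $\mathcal M_k$ contains $x^*$, and $\beta_k\le m$. □

THEOREM 3.1 (Horst, Thoai, and de Vries). *Let $\varepsilon_1=0$, and suppose that the algorithm never stops. Then*

$$\lim_{k\to\infty}\beta_k=\lim_{k\to\infty}\gamma_k=\lim_{k\to\infty}f(y^k)=m,$$

*and all limit points of $\{y^k\}$ and of $\{r^k\}$ solve* (P).

*Proof.* Since the algorithm never stops, $\beta_k<\gamma_k$ for all $k$. Lemma 3.3 then gives

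$$\beta_k\le m\le\gamma_k. \tag{5}$$

Each generation is finite, so the generation of $\tilde M_k$ tends to infinity. For large $k$, therefore, $\tilde M_k$ was created in some iteration $l$ with $1\le l\le k$, as a child of $\tilde M_{l-1}$. By Lemma 3.1, the parent's diameter $d_k:=\delta(\tilde M_{l-1})$ tends to zero as $k\to\infty$.

Both $r^{l-1}$ and $r^k$ lie in the parent, and $r^k\in P_l\subset K_l$. Lemma 3.2, with $r=r^{l-1}$ and $x=r^k$, yields $\|r^{l-1}-z^l\|\le(\Delta/\rho)d_k$. Consequently,

$$\|x-z^l\|\le Cd_k\qquad\text{for all }x\in\tilde M_k.$$

By (4), some vertex $v$ of $\tilde M_k$ has $f(v)\le\beta_k$. By Step *l.3*, $\gamma_k\le\gamma_l\le f(z^l)$. Since $z^l\in D$ and $\|r^k-v\|\le d_k$, we conclude that

$$\gamma_k-\beta_k\le f(z^l)-f(v)\le LCd_k,\qquad\operatorname{dist}(r^k,D)\le Cd_k,\qquad f(r^k)\le\beta_k+Ld_k. \tag{6}$$

By (5) and the first estimate in (6), both bounds converge to $m$. As $D$ is closed and $f$ is continuous, every limit point of $\{y^k\}$ is optimal. By the other two estimates, every limit point $\bar r$ of $\{r^k\}$ satisfies $\bar r\in D$ and $f(\bar r)\le m$, so it is optimal too. □

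REMARKS. (1) The choice $P_k=S\cap K_k$ is allowed. Thus the theorem remains true when all cuts except the newest are dropped, although $\{\beta_k\}$ need not then be monotone.

(2) The point $r^k$ may have been computed long before it is selected, and nothing forces it to satisfy the cuts added in the meantime. An appeal to the usual theory of outer approximation has to account for this. The question does not arise above, where only $r^k\in K_l$ is used.

## 4. Quantitative Aspects and Illustrative Example

The derivation of (6) is valid for every $\varepsilon_1\ge0$, provided that $\beta_k<\infty$ and $\tilde M_k$ has a parent. This gives a bound on the length of a run.

COROLLARY 4.1. *Let $\varepsilon_1>0$, and let $\nu\ge0$ be an integer with $LC\Delta\kappa^\nu\le\varepsilon_1$. Then the algorithm stops after fewer than $(n+1)^{n\nu+2}$ refinements, and its last incumbent $y$ satisfies $f(y)\le m+\varepsilon_1$.*

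*Proof.* If $\tilde M_k$ has generation greater than $n\nu$, then Lemma 3.1 and (6) give $\gamma_k-\beta_k\le\varepsilon_1$, and the algorithm stops. So the number of refinements is at most $\sum_{q=0}^{n\nu}(n+1)^{q+1}<(n+1)^{n\nu+2}$. At termination $\beta_k\ge\gamma_k-\varepsilon_1$, and Lemma 3.3 gives $\gamma_k-\varepsilon_1\le m$. □

For a fixed problem and fixed $S$ and $\varepsilon_0$, this bound is polynomial in $1/\varepsilon_1$. Its exponent is far too large to say anything about practical efficiency.

The factor in Theorem 2.2 was chosen for brevity, and one more line improves it. Assume (3), and let $x\in M_i$. Retaining the $i$th term of $c$ gives $Wb_i(x)\ge\lambda_i(1+b_i(x)/t_i)$, and so

$$b_i(x)\ge\frac{\lambda_i}{\sum_{j\ne i}\lambda_j/t_j}\ge\frac{\varepsilon_0^2}{1-\varepsilon_0}.$$

The resulting factor $1-\varepsilon_0^2/(1-\varepsilon_0)$ is smaller than the factor $(1-\varepsilon_0)/(1-\varepsilon_0+\varepsilon_0^2)$ of HTV. Hence their edge estimate is recovered as well.

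To illustrate (1), let all $t_j$ equal $t$. Then $c\equiv1+t$. The corner at $v^i$ exists exactly when $(1+t)\lambda_i<1$, and it is the copy of $M$ scaled about $v^i$ by the factor $1-(1+t)\lambda_i$. For a triangle with $x^0$ at the barycentre, $t=1/2$ gives the familiar partition into four congruent triangles. For $t<1/2$ the corners overlap, and for $t\ge2$ they disappear because $M\subset\bar M$.
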